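# The Exchange Rate Between Labels and Examples in Higher-Order Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order calibration gives provable meaning to estimates of aleatoric and epistemic uncertainty, using examples that carry several independent labels. Its guarantees at order $k$ call for up to $|\mathcal Y|^k$ examples, and the tradeoff between more labels and more examples was left open. We prove a tradeoff that does not depend on the label space. For every bounded concave entropy function, the accuracy guaranteed by *perfect* $k$th-order calibration can be attained, up to $\epsilon$, from $O(\epsilon^{-2})\exp(O(k^2/(\epsilon n)))$ examples with $n\ge k$ labels each. In particular, $k^2/\epsilon$ labels on each of $O(1/\epsilon^2)$ examples are as good as $k$ labels on infinitely many. For every bounded proper loss that treats the classes symmetrically, the exponent $k^2/n$ is also necessary, up to the dependence on the accuracy. For all such losses at once, a single mixture with accurate uncertainty estimates can be learned with $O_\epsilon(\sqrt{|\mathcal Y|})$ labels per example. Our main tool is a signed reweighting of a snapshot that reproduces exactly the first $k$ moments of a slightly perturbed label distribution.

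## 1 Introduction

A prediction may be uncertain because the outcome is random (aleatoric uncertainty) or because the model knows too little (epistemic uncertainty). Ahdritz, Gollakota, Gopalan, Peale and Wieder [AGG+24] showed how to separate the two without assumptions on the data. Their predictors output mixtures of label distributions and are calibrated against *$k$-snapshots*, which are examples with $k$ independent labels. The resulting notion, $k$th-order calibration, determines aleatoric uncertainty more accurately as $k$ grows.

Suppose we apply this to a model that assigns one of ten thousand diagnostic codes to a clinical note. We must decide how many notes to annotate and how many clinicians should read each one. The existing bounds give little guidance. Their approximation error is $|\mathcal Y|/(2\sqrt k)$, where $\mathcal Y$ is the label space, and their sample size is as large as $|\mathcal Y|^k$. Even for binary labels, the polynomial estimators in [AGG+24] generally require calibration error exponentially small in $k$. That paper asks whether the dependence on $|\mathcal Y|$ and $k$ can be reduced, and how labels trade against examples. We study the two questions together:

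> *How many examples, with how many labels each, decompose uncertainty as well as perfect $k$th-order calibration does?*

Our contributions are the following.

1. For every entropy function and every label space, roughly $\exp(k^2/n)$ examples with $n$ labels each suffice.
2. Approximate calibration at order $n$ implies closeness to perfect calibration at order $k$, with no dependence on the label space.
3. The rate $\exp(k^2/n)$ is optimal for each individual symmetric bounded loss, where $k$ is the calibration order that the loss requires.
4. One post-hoc procedure handles all symmetric bounded losses together, with far fewer labels per example than there are classes.

### 1.1 Technical overview

Fix a level set of the predictor. Its *Bayes mixture* $\pi$ is the distribution of the true label distribution $\mathbf p\in\Delta\mathcal Y$ over that set. An *entropy function* is a continuous concave function $G:\Delta\mathcal Y\to[0,1]$. Shannon entropy qualifies after scaling. We wish to estimate the average aleatoric uncertainty
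$$\mathrm{AU}_G(\pi)=\mathbb E_{\mathbf p\sim\pi}[G(\mathbf p)].$$

A perfectly $k$th-order calibrated predictor reveals exactly the distribution $\mathrm{proj}_k\pi$ of a $k$-snapshot. The smallest worst-case error achievable from this information is
$$e_k(G)=\tfrac12\sup\{\mathrm{AU}_G(\pi)-\mathrm{AU}_G(\pi'):\ \mathrm{proj}_k\pi=\mathrm{proj}_k\pi'\}.$$
No learner with $k$ labels per example does better, however many examples it sees. Let $N_G(n,\alpha)$ be the least number $N\ge1$ of $n$-snapshots from which $\mathrm{AU}_G(\pi)$ can be estimated within $\alpha$, with probability at least $2/3$, for every $\pi$.

Throughout, $\epsilon\in(0,1/2]$, and $c,C$ denote positive absolute constants whose values may change.

**Theorem 1.1 (Trading labels for examples).** *For every finite label space, every entropy function $G$, and all $n\ge k\ge1$,*
$$N_G\big(n,\ e_k(G)+\epsilon\big)\ \le\ \frac C{\epsilon^2}\exp\Big(\frac{Ck^2}{\epsilon n}\Big).$$

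For fixed $\epsilon$, the number of examples is $e^{O(k)}$ at $n=k$, polynomial in $k$ at $n=k^2/\log k$, and constant at $n=k^2$. The first of these follows from the classical polarization identity. The rest of the curve needs a new construction.

By duality, $e_k(G)$ is the error of the best degree-$k$ polynomial approximation to $G$. So we must evaluate a bounded polynomial at $p$, given only $n$ samples from $p$. Concavity lets us first add some randomly sampled labels, of total weight $\epsilon$, to $p$. We show that $p$ can then be replaced by about $kL/\epsilon$ weighted samples without changing any moment of degree at most $L$.

With $n$ labels we can afford only $L\approx\epsilon n/k$, which may be far below $k$. We therefore cut the mass of $p$ into about $4k/L$ pieces and treat them independently. A monomial of degree $k$ can detect the replacement in fewer than $k/L$ pieces. Inclusion–exclusion then replaces three quarters of the mass *exactly*, with coefficients of size $e^{O(k/L)}$. The remaining quarter needs fewer labels, so we double $L$ and repeat. Both the numbers of labels and the logarithms of the coefficients decay geometrically over the rounds.

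### 1.2 Optimality and symmetric losses

Call an entropy function *symmetric Lipschitz* if it is invariant under permutations of the classes and satisfies $|G(p)-G(q)|\le d_{TV}(p,q)$. This covers the entropy of every $[0,1]$-valued proper loss that is invariant under relabeling, including the scaled Brier loss, classification error and top-$i$ error. Let
$$k_G(\alpha)=\min\{k\ge1:e_k(G)\le\alpha\}$$
be the calibration order that $G$ requires.

**Theorem 1.2 (The exchange rate is optimal).** *For every symmetric Lipschitz entropy function $G$ and every $n\ge k_G(\epsilon/2)$,*
$$\frac1{9n}\exp\Big(\frac{c\,\epsilon^8\,k_G(7\epsilon)^2}{n}\Big)\ \le\ N_G(n,\epsilon)\ \le\ \frac C{\epsilon^2}\exp\Big(\frac{C\,k_G(\epsilon/2)^2}{\epsilon n}\Big).$$
*If $n<k_G(\epsilon)$, then no number of examples suffices.*

Thus the single number $k_G$ governs the whole tradeoff. Up to the dependence on the accuracy, estimation is possible exactly when $n\gtrsim k_G$ and $n\log(nN)\gtrsim k_G^2$.

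Accuracy for all entropy functions at once is equivalent to higher-order calibration, but [AGG+24] observe that the equivalence fails for symmetric ones. We show that the symmetric requirement can be met with few labels per example.

**Theorem 1.3 (All symmetric losses at once).** *Let $\ell=|\mathcal Y|\ge2$ and $n\ge C\sqrt\ell/\epsilon^{7/2}$. From*
$$N=\Big(\frac{\log\ell}\epsilon\Big)^{C/\epsilon^2}\exp\Big(\frac{C\ell}{\epsilon^8n}\Big)$$
*$n$-snapshots one can construct a mixture $\hat\pi$ such that, with probability at least $2/3$, some coupling $(\mathbf p,\hat{\mathbf p})$ of $\pi$ and $\hat\pi$ satisfies $\mathbb E|G(\mathbf p)-G(\hat{\mathbf p})|\le\epsilon$ for every symmetric Lipschitz entropy function $G$.*

The learned mixture therefore captures the entire distribution of aleatoric uncertainty over the level set.

### 1.3 Related work

**Higher-order calibration.** The framework is due to [AGG+24], building on the case $k=2$ in [JTDM24]. Later work applies it to routing [PDG+26] and studies the estimation of a second-order calibration error for binary labels [CRGF26].

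**Learning mixtures from snapshots.** Bounds for learning an entire mixture are exponential in its dimension [LRSS15]. The binary case is well understood [TKV17, VKVK19, LK26]. The closest predecessor of Theorem 1.1 is [VKVK19, Proposition 4.2]. It approximates a Lipschitz function on $[0,1]$ within $O(1/k)$ by an $n$-sample estimator of magnitude $\sqrt k\,(n+1)e^{k^2/n}$. Related tradeoffs hold for symmetric Boolean functions [BMTW19, HV22]. These arguments rest on univariate polynomials. To our knowledge, no such tradeoff was known uniformly over label spaces.

**The polynomial method.** Zhandry's small-range argument [Zha12] shows, in our language, that the histogram of $O(k^3/\epsilon)$ labels has bias at most $\epsilon$ on every bounded polynomial of degree $k$. Collision finding [BHT98] makes that cubic dependence necessary. Our perturbation step is what permits a quadratic dependence. Square-root degree lower bounds for particular properties, including entropy, appear in [BKT18]. We borrow the interpolation nodes in Lemma A.2 from Špalek's dual polynomial for OR [Špa08]; see also [KLS96]. We also use the fact that orders of vanishing add over independent blocks, as in dual block composition [She13].

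**Estimating properties of one distribution.** For many properties, $n$ samples can do the work of $n\log n$ samples given to the plug-in estimator [VV11, WY16, JHFW17, HO19]. Our lower bound adapts the moment-matching method of this literature. Placing a hard instance on randomly chosen labels resembles the reduction in [NR19]. The tilted Poisson random measures we use are standard in the theory of random partitions [Pit03].

## 2 Formal setup and notation

**Notation.** The label space $\mathcal Y$ has finite size $\ell$. We view $\Delta\mathcal Y$ as a subset of $\mathbb R^{\mathcal Y}$ with vertices $1_y$, and write $d_{TV}(p,q)=\frac12\|p-q\|_1$. Random labels and random distributions are in boldface. A *mixture* is a probability measure on $\Delta\mathcal Y$, and $W_1$ is the Wasserstein distance between mixtures under the $\ell_1$ metric. The total variation norm of a signed measure $\sigma$ is $\|\sigma\|$. Logarithms are natural.

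We identify an $n$-snapshot with its normalized histogram, and write $\mathcal Y^{(n)}$ for the set of such histograms. The histogram of $n$ independent labels from $p$ is $\hat{\mathbf p}_n$. Its law when $p$ is first drawn from $\pi$ is $\mathrm{proj}_n\pi$.

**Learning setup.** Following the post-hoc approach of [AGG+24], we treat one class of a partition of the instance space at a time. The learner receives independent draws from $\mathrm{proj}_n\pi$, where $\pi$ is the Bayes mixture of the class and is arbitrary. A prediction $g\in\Delta\mathcal Y^{(n)}$ is *$\delta$-$n$th-order calibrated* if $W_1(g,\mathrm{proj}_n\pi)\le\delta$. Distinct histograms are at distance at least $2/n$, so this implies
$$\|g-\mathrm{proj}_n\pi\|\le n\delta.\tag{2.1}$$

**Polynomials.** On $\Delta\mathcal Y$, every polynomial of degree at most $k$ agrees with a homogeneous polynomial of degree $k$. Hence $\mathrm{proj}_k\pi=\mathrm{proj}_k\pi'$ exactly when $\pi$ and $\pi'$ agree on all such polynomials. The Hahn–Banach and Riesz theorems then give the standard identity
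$$e_k(G)=\min_{\deg P\le k}\ \max_{p\in\Delta\mathcal Y}|G(p)-P(p)|.\tag{2.2}$$

## 3 Simulating perfect $k$th-order calibration

This section states our main tool, which does not refer to any entropy function.

**Definition 3.1 (Perturbation).** An *$\epsilon$-perturbation* is a Markov kernel $p\mapsto K_p$ on $\Delta\mathcal Y$ such that $\mathbf q\sim K_p$ has mean $p$ and can be generated as
$$\mathbf q=(1-\gamma)p+\gamma\mathbf q',$$
where $\gamma\in[0,1]$ and $\mathbf q'\in\Delta\mathcal Y$ are random and $\mathbb E\gamma\le\epsilon$. We write $K\pi=\int K_p\,d\pi(p)$.

Clearly $W_1(\pi,K\pi)\le2\epsilon$. Moreover, every entropy function satisfies
$$G(p)-\epsilon\ \le\ \mathbb E_{\mathbf q\sim K_p}[G(\mathbf q)]\ \le\ G(p).\tag{3.1}$$
The upper bound is Jensen's inequality. The lower bound holds because $G(\mathbf q)\ge(1-\gamma)G(p)$.

**Theorem 3.2 (Simulation by reweighting).** *Let $n\ge k\ge1$ and set*
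$$M=C\exp\Big(\frac{Ck^2}{\epsilon n}\Big).\tag{3.2}$$
*There are an $\epsilon$-perturbation $K$ and signed measures $\sigma_s$ on $\Delta\mathcal Y$, one for each $s\in\mathcal Y^{(n)}$, with the following properties.*

1. *$\|\sigma_s\|\le M$, and $\sigma_s$ is carried by distributions that use only labels occurring in $s$.*
2. *For every $p$ and every polynomial $P$ of degree at most $k$,*
$$\mathbb E\int P\,d\sigma_{\hat{\mathbf p}_n}=\mathbb E_{\mathbf q\sim K_p}[P(\mathbf q)].$$

The proof is in Appendix A.3. In Appendix A.4 we show that the exponent is optimal in all three parameters.

**Proposition 3.3.** *Let $\epsilon\le1/32$ and $n\ge k/\epsilon^2$. Any $M$ for which the conclusion of Theorem 3.2 holds on every label space satisfies $M\ge c\exp(ck^2/(\epsilon n))$.*

### 3.1 From approximate to perfect calibration

Bayesian and ensemble models predict a mixture directly. If such a prediction nearly matches nature at order $n$, then small changes to the prediction and to nature make them match exactly at order $k$.

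**Theorem 3.4 (Stability of the calibration hierarchy).** *Let $n\ge k$, let $M$ be as in (3.2), and suppose $W_1(\mathrm{proj}_n\pi,\mathrm{proj}_n\pi')\le\delta$. There are mixtures $\mu,\mu'$ with $\mathrm{proj}_k\mu=\mathrm{proj}_k\mu'$ and*
$$W_1(\pi,\mu),\ W_1(\pi',\mu')\ \le\ 2\epsilon+Mn\delta.$$

*Proof.* Put $\xi=\sum_s(\mathrm{proj}_n\pi-\mathrm{proj}_n\pi')(s)\,\sigma_s$. By (2.1), $\|\xi\|\le Mn\delta$. By Theorem 3.2, $K\pi-K\pi'-\xi$ annihilates all polynomials of degree at most $k$. In particular, the positive and negative parts $\xi^\pm$ have the same mass $t=\|\xi\|/2$. The mixtures
$$\mu=\frac{K\pi+\xi^-}{1+t},\qquad\mu'=\frac{K\pi'+\xi^+}{1+t}$$
therefore have equal $k$th-order projections. They are within $2t$ of $K\pi$ and $K\pi'$ respectively in $W_1$. ∎

## 4 Uncertainty decompositions

We now convert each snapshot into a bounded, nearly unbiased measurement of the aleatoric uncertainty of its example.

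**Theorem 4.1.** *Let $G$ be an entropy function, let $n\ge k$, and let $M$ be as in (3.2). There is a function $\varphi:\mathcal Y^{(n)}\to[-2M,2M]$ such that*
$$|\mathbb E\varphi(\hat{\mathbf p}_n)-G(p)|\le e_k(G)+\epsilon\qquad\text{for every }p.$$
*Consequently:*

1. *The average of $\varphi$ over $N\ge8M^2\epsilon^{-2}\log(2/\delta)$ snapshots is within $e_k(G)+2\epsilon$ of $\mathrm{AU}_G(\pi)$ with probability at least $1-\delta$.*
2. *If $g$ is $\delta$-$n$th-order calibrated, then $\mathbb E_g\varphi$ is within $e_k(G)+\epsilon+2Mn\delta$ of $\mathrm{AU}_G(\pi)$.*

*Proof.* Let $P$ attain the minimum in (2.2), so that $|P|\le2$ on the simplex. Set $\varphi(s)=\int P\,d\sigma_s$. By Theorem 3.2, $\mathbb E\varphi(\hat{\mathbf p}_n)=\mathbb E_{K_p}P$. This is within $e_k(G)$ of $\mathbb E_{K_p}G$, which is within $\epsilon$ of $G(p)$ by (3.1). The two consequences follow from Hoeffding's inequality and (2.1). ∎

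Replacing $\epsilon$ by $\epsilon/2$ proves Theorem 1.1.

The same estimator gives the rest of the decomposition. Labels from $n$ different examples form a snapshot of the mean $\bar p=\mathbb E_\pi\mathbf p$. Averaging $\varphi$ over $N$ such groups estimates the predictive uncertainty $G(\bar p)$, and subtraction gives the epistemic uncertainty $G(\bar p)-\mathrm{AU}_G(\pi)$. A finite family $\mathcal G$ of entropy functions costs a factor $O(\log(2|\mathcal G|))$ in examples. Any mixture consistent with all the resulting estimates is then accurate for all of $\mathcal G$, with twice the error.

**Limits on estimation.** The post-hoc algorithm of [AGG+24] outputs the empirical mixture of the snapshots, so it evaluates $G$ directly on histograms. With $m$ labels per example, its worst-case bias is
$$\beta_G(m)=\max_p\big(G(p)-\mathbb E\,G(\hat{\mathbf p}_m)\big).$$
The next lemma, proved in Appendix B, turns this bias into a lower bound for every algorithm.

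**Lemma 4.2.** *Let $G$ be an entropy function, and let $n,L,m$ be positive integers with $m\ge CnL/\epsilon$. There are mixtures $\mu,\mu'$ with*
$$\mathrm{AU}_G(\mu)-\mathrm{AU}_G(\mu')\ge\tfrac12\beta_G(m)-\epsilon,\qquad d_{TV}(\mathrm{proj}_n\mu,\mathrm{proj}_n\mu')\le ne^{-L}.$$
*If $L\ge n$, the two projections are equal.*

**Corollary 4.3.** *For every entropy function $G$:*

1. *If $m\ge Ck^2/\epsilon$, then $\beta_G(m)\le4e_k(G)+2\epsilon$.*
2. *If $\beta_G(m)>6\epsilon$, then $N_G(n,\epsilon)\ge\frac1{9n}\exp(c\epsilon m/n)$ for every $n$.*

*Proof.* For the first part, take $n=L=k$ in Lemma 4.2. For the second, take $L=\lfloor\epsilon m/(Cn)\rfloor$. If $L\ge1$, the two mixtures differ in aleatoric uncertainty by more than $2\epsilon$. A successful estimator distinguishes them with advantage $1/3$, so $Nne^{-L}\ge1/3$. This inequality is trivial when $L=0$, and it gives the claim because $3e<9$. ∎

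By the first part, the original post-hoc algorithm already competes with perfect $k$th-order calibration once it has $O(k^2/\epsilon)$ labels per example.

## 5 Symmetric entropy functions

Let $\mathrm{top}_i(p)$ be the mass of the $i$ most likely labels, which equals $1$ for $i\ge\ell$. Define the pseudometric
$$d_m(p,q)=\max_{1\le i\le m}|\mathrm{top}_i(p)-\mathrm{top}_i(q)|\ \le\ d_{TV}(p,q).$$
We need two facts, both proved in Appendix C. The first says that $d_m$ controls symmetric entropy functions. The second says that polynomials of degree about $\sqrt m$ can locate $p$ in $d_m$.

**Lemma 5.1.** *Every symmetric Lipschitz entropy function satisfies*
$$|G(p)-G(q)|\le d_\ell(p,q)\qquad\text{and}\qquad|G(p)-G(q)|\le d_m(p,q)+\beta_G(m)\quad(m\ge1).$$

**Lemma 5.2.** *For each $m\ge1$ there are a set $\mathcal Z$ of size at most $(\log(2m)/\epsilon)^{C/\epsilon^2}$, distributions $(p_z)_{z\in\mathcal Z}$, and polynomials $(Q_z)_{z\in\mathcal Z}$ of degree at most $C\sqrt m/\epsilon^{7/2}$, such that for every $p\in\Delta\mathcal Y$,*
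$$Q_z(p)\ge0,\qquad\sum_zQ_z(p)=1,\qquad\sum_zQ_z(p)\,d_m(p,p_z)\le\epsilon.$$

Approximating $G$ by $\sum_zG(p_z)Q_z$ and using (2.2), we obtain for every symmetric Lipschitz $G$
$$e_k(G)\le\beta_G(m)+\epsilon\qquad\text{whenever }k\ge C\sqrt m/\epsilon^{7/2}.\tag{5.1}$$
This is a converse to Corollary 4.3(1).

*Proof of Theorem 1.2.* The upper bound is Theorem 1.1 with $\epsilon/2$ in place of $\epsilon$. The last assertion follows from the definition of $e_n(G)$.

For the lower bound, put $k=k_G(7\epsilon)$ and $m=\lfloor c_0\epsilon^7k^2\rfloor$ for a small absolute constant $c_0$. If $m=0$, the claimed bound is at most $1$. Otherwise $k\ge2$ and $k-1\ge C\sqrt m/\epsilon^{7/2}$, so (5.1) gives
$$7\epsilon<e_{k-1}(G)\le\beta_G(m)+\epsilon.$$
Now apply Corollary 4.3(2), using $m\ge c_0\epsilon^7k^2/2$. ∎

*Proof of Theorem 1.3.* Apply Lemma 5.2 with $m=\ell$. Apply Theorem 3.2 with $k=O(\sqrt\ell/\epsilon^{7/2})$ bounding the degrees of the $Q_z$, so that $M\le C\exp(C\ell/(\epsilon^8n))$.

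Map each snapshot $s$ to the vector $X(s)=(\int Q_z\,d\sigma_s)_{z\in\mathcal Z}$, which has $\ell_1$ norm at most $M$. Its mean $u$ is the law of the index $\mathbf z$ obtained by drawing $\mathbf p\sim\pi$, then $\mathbf q\sim K_{\mathbf p}$, and then $\mathbf z$ with probabilities $Q_z(\mathbf q)$. In this experiment $\mathbb E\,d_\ell(\mathbf p,p_{\mathbf z})\le2\epsilon$.

By Cauchy–Schwarz, the average $\bar X$ over $N\ge|\mathcal Z|M^2/\epsilon^2$ snapshots satisfies
$$\mathbb E\|\bar X-u\|_1\le M\sqrt{|\mathcal Z|/N}\le\epsilon.$$
Let $\hat u$ be a probability vector nearest to $\bar X$ in $\ell_1$, and let $\hat\pi$ give mass $\hat u_z$ to $p_z$. Then $\mathbb E\,d_{TV}(\hat u,u)\le\epsilon$, so $d_{TV}(\hat u,u)\le3\epsilon$ with probability at least $2/3$. On that event, since $d_\ell\le1$, there is a coupling of $\pi$ and $\hat\pi$ with $\mathbb E\,d_\ell(\mathbf p,\hat{\mathbf p})\le5\epsilon$. Apply Lemma 5.1 and rescale $\epsilon$. ∎

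**Example: top-$i$ error.** Let $G=1-\mathrm{top}_i$ and $\ell\ge2i$, and fix $\epsilon\le1/20$. The uniform distribution on $2i$ labels shows that $\beta_G(i)\ge1/2$. Corollary 4.3(1) and Lemma 5.2 with $m=i$ give $k_G(\epsilon)=\Theta_\epsilon(\sqrt i)$. For $n\ge k_G(\epsilon/2)$, Theorem 1.1 and Corollary 4.3(2) show that $\exp(\Theta_\epsilon(i/n))$ examples are necessary and sufficient, up to a factor $O_\epsilon(n)$. The number of classes plays no role.

**The lower bound needs symmetry.** Let $d=10k$. By the Gilbert–Varshamov bound, some linear code $\mathcal C\subseteq\{0,1\}^d$ of dimension at most $d/2$ has dual distance greater than $k$. On $\mathcal Y=[d]\times\{0,1\}$, set
$$G(p)=\min_{x\in\mathcal C}\ p\{(i,b):b\ne x_i\}.$$
Associate to a word $z$ the uniform distribution on the pairs $(i,z_i)$. A uniform codeword and a uniform word then give the same $k$-snapshot law. Codewords have $G=0$, while by a volume bound at least half of all words have $G\ge1/20$. Hence $e_k(G)\ge1/80$. Yet Hoeffding's lemma gives $\beta_G(n)\le\sqrt{\log|\mathcal C|/(2n)}$. So for fixed accuracy, $O(k)$ labels on $O(1)$ examples suffice.

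## 6 Conclusion

For the purpose of decomposing uncertainty, perfect $k$th-order calibration can be replaced by about $\exp(k^2/n)$ examples with $n$ labels each, on any label space. For symmetric bounded losses this rate cannot be improved.

Our results have three limitations. First, they concern uncertainty estimates. Learning the whole snapshot distribution must depend on $|\mathcal Y|$, already for $k=1$. Second, they are statistical: the estimator in Theorem 4.1 uses an approximating polynomial that may be expensive to find. Third, the powers of $\epsilon$ in Theorem 1.2 do not match, although the exponent in Theorem 3.2 is optimal. It would be useful to close that gap, to find efficient implementations, and to determine which tradeoff curves occur for asymmetric losses.

## A Proofs from Section 3: Simulating perfect calibration

### A.1 Poisson reweightings

Fix $k\ge1$. A *configuration* $\chi=(d;w_1,\dots,w_A)$ consists of a number $d\ge0$ and a finite multiset of positive weights. It has size $A$ and mass $S=d+\sum_iw_i$. Given $p$, it defines the random vector
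$$\mathbf V(\chi,p)=d\,p+\sum_{i=1}^Aw_i1_{\mathbf y_i},\qquad\mathbf y_i\sim p\text{ independently}.$$
If $d=0$ and $A\le n$, this vector can be generated from an $n$-snapshot. Our goal is to remove the term $d\,p$.

A *profile* is a finitely supported nonnegative measure $\rho$ on $[0,\infty)$, with total mass $|\rho|$. Let $\Pi(\rho)$ be the law of the configuration that has $d=\rho(\{0\})$ and, independently for each $w>0$, a Poisson number of weights equal to $w$, with mean $\rho(\{w\})/w$. Then $\mathbb ES=|\rho|$. Define
$$a(\rho)=\int_{w>0}\frac{e^{kw}}w\,d\rho,\qquad v(\rho)=\int we^{kw}\,d\rho.$$

When $|\rho|=1$, put $Z=\mathbb ES^k\ge1$. The *tilted law* gives $\chi$ probability $\Pi(\rho)(\chi)\,S^k/Z$. Let $\mu_{\rho,p}$ be the law of $\mathbf V/S$ under the tilted law. For $P$ homogeneous of degree $k$,
$$\mathbb E_{\mu_{\rho,p}}P=Z^{-1}\,\mathbb E_{\chi\sim\Pi(\rho)}\,P(\mathbf V(\chi,p)).\tag{A.1}$$

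**Lemma A.1.**

1. *Under $\Pi(\rho)$, the $r$th cumulant tensor of $\mathbf V$ is $\kappa_r\sum_yp_y1_y^{\otimes r}$, where $\kappa_r=\int w^{r-1}d\rho$.*
2. *If $|\rho|=1$ and $z\ge1$, then $\mathbb E_{\Pi(\rho)}[S^kz^A]\le\exp\big(k^2v(\rho)+(z-1)a(\rho)\big)$.*
3. *If $|\rho|=1$, the tilted mean of $A$ is at most $a(\rho)$. If also $\rho(\{0\})\ge1/2$ and $\int_{w>0}e^{kw}d\rho\le\epsilon/2$, then $p\mapsto\mu_{\rho,p}$ is an $\epsilon$-perturbation.*

*Proof.* (1) The Poisson generating function gives
$$\log\mathbb Ee^{\langle\xi,\mathbf V\rangle}=d\langle\xi,p\rangle+\int_{w>0}\sum_yp_y\frac{e^{w\xi_y}-1}w\,d\rho=\sum_{r\ge1}\frac{\kappa_r}{r!}\sum_yp_y\xi_y^r.$$

(2) We have $S^k\le e^{k(S-1)}$, and
$$\log\mathbb E[e^{k(S-1)}z^A]=\int_{w>0}\frac{e^{kw}-1-kw}w\,d\rho+(z-1)a(\rho).$$
Now use $e^x-1-x\le x^2e^x$ for $x\ge0$.

(3) Let $A_w$ count the weights equal to $w$, and put $\lambda=\rho(\{w\})/w$. The Poisson identity $\mathbb E[A_wf(A_w)]=\lambda\mathbb Ef(A_w+1)$ and Minkowski's inequality give
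$$\mathbb E[A_wS^k]=\lambda\,\mathbb E(S+w)^k\le\lambda(Z^{1/k}+w)^k\le\lambda Ze^{kw}.$$
So the tilted mean of $A_w$ is at most $\lambda e^{kw}$. Summing over $w$ proves the first claim. For the second, $\mathbf V/S$ has conditional mean $p$ given $\chi$. It has the form in Definition 3.1 with $\gamma=\sum_iw_i/S\le2\sum_wwA_w$, whose tilted mean is at most $\epsilon$. ∎

### A.2 Replacing $p$ by samples

Write $\delta_w$ for a unit point mass at $w$.

**Lemma A.2 (Matching $L$ moments).** *Let $L\ge1$ be an integer and $\theta\in(0,1/4]$. There are profiles $\eta,\zeta$ supported in $(0,L/(10k)]$ such that $\delta_0+\eta$ and $\zeta$ have equal moments of orders $0,\dots,L$, and*
$$\int e^{kw}d\eta\le C\theta,\qquad v(\eta+\zeta)\le\frac C{kL},\qquad a(\eta+\zeta)\le\frac{CkL}\theta.$$

*Proof.* Interpolate at $\theta$ from the nodes $\{0,2\}\cup\{1,4,\dots,L^2\}$. The Lagrange weights
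$$\lambda_x=\prod_{x'\ne x}\frac{\theta-x'}{x-x'}$$
satisfy $f(\theta)=\sum_x\lambda_xf(x)$ for every polynomial $f$ of degree at most $L$. First,
$$1\ge\lambda_0\ge1-\theta\Big(\frac12+\frac{\pi^2}6\Big)\ge\frac13.$$
For $x=i^2$ with $1\le i\le L$, we have $|x-2|\ge x/2$ and
$$\prod_{1\le j\le L,\ j\ne i}\frac{j^2}{|i^2-j^2|}=\frac{2\,(L!)^2}{(L-i)!\,(L+i)!}=2\prod_{j=1}^i\Big(1-\frac i{L+j}\Big)\le2e^{-x/(2L)}.$$
Hence $|\lambda_x|\le8\theta x^{-2}e^{-x/(2L)}$. Also $|\lambda_2|\le\frac\theta2\prod_{j\ge2}(1-2/j^2)^{-1}\le C\theta$. Setting $h=1/(20kL)$, we conclude that
$$e^{khx}|\lambda_x|\le C\theta x^{-2}\qquad\text{for every node }x\ne0.\tag{A.2}$$

Using positive and negative parts, define
$$\eta=\frac1{\lambda_0}\sum_{x\ne0}\lambda_x^+\delta_{hx},\qquad\zeta=\frac1{\lambda_0}\Big(\delta_{h\theta}+\sum_{x\ne0}\lambda_x^-\delta_{hx}\Big).$$
The moments match by the interpolation formula, and all support points are at most $2hL^2=L/(10k)$. The sum of $1/x$ over the nonzero nodes is bounded. So (A.2) gives
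$$\int e^{kw}d\eta\le C\theta,\qquad v(\eta+\zeta)\le C\theta h,\qquad a(\eta+\zeta)\le\frac C{h\theta}+\frac{C\theta}h.\qquad∎$$

Next we pass from $L$ moments to $k$ moments. Add two configurations by adding their values of $d$ and joining their multisets. This defines a commutative convolution of measures on configurations, with
$$\Pi(\rho)\,\Pi(\rho')=\Pi(\rho+\rho').$$
We work with finite linear combinations $\alpha$ of the measures $\Pi(\rho)$. Say that $\alpha$ has *order at least $j$* if
$$\sum_\chi\alpha(\chi)\,\mathbb E\,Q(\mathbf V(\chi,p))=0$$
for every $p$ and every polynomial $Q$ on $\mathbb R^{\mathcal Y}$ of degree less than $j$.

If $\alpha$ and $\alpha'$ have orders at least $j$ and $j'$, then $\alpha\alpha'$ has order at least $j+j'$. Indeed, adding configurations adds independent vectors $\mathbf V$ and $\mathbf V'$. If $\deg Q<j+j'$, every monomial of $Q(\mathbf V+\mathbf V')$ has degree less than $j$ in $\mathbf V$ or degree less than $j'$ in $\mathbf V'$.

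Write $\alpha\equiv\alpha'$ if $\alpha-\alpha'$ has order at least $k+1$. This relation is preserved by convolution and by linear combinations.

**Lemma A.3 (Removing three quarters).** *Let $\eta,\zeta$ be as in Lemma A.2, and put $D=\lceil k/L\rceil$. For every $t\ge0$,*
$$\Pi\big(t(\delta_0+\eta)\big)\equiv\sum_{i=0}^{D-1}c_i\,\Pi\big(t_i(\delta_0+\eta)+(t-t_i)\zeta\big),\qquad t_i=\frac{it}{4D},$$
*for coefficients with $\sum_i|c_i|\le3^{4D}$.*

*Proof.* Let $B=4D$, $X=\Pi(\frac tB(\delta_0+\eta))$ and $X'=\Pi(\frac tB\zeta)$. By Lemma A.1(1), the corresponding vectors have the same cumulants, and hence the same moments, through degree $L$. Thus $X-X'$ has order at least $L+1$, and $(X-X')^j\equiv0$ for $j\ge D$. By the binomial theorem,
$$X^B\equiv\sum_{j<D}\binom Bj(X-X')^j(X')^{B-j}.$$
Expanding each $(X-X')^j$ gives $\sum_{i<D}c_iX^i(X')^{B-i}$, with $\sum_i|c_i|\le\sum_j\binom Bj2^j\le3^B$. ∎

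### A.3 Proof of Theorem 3.2

Let $\theta=\epsilon/C_0$ and
$$L_0=\min\Big\{k,\Big\lfloor\frac{\theta n}{C_1k}\Big\rfloor\Big\},$$
where $C_0,C_1$ are sufficiently large absolute constants.

**Small snapshots.** For a polynomial $F$ of degree at most $k$ on the simplex, polarization of its homogeneous form gives
$$F(p)=\mathbb E\sum_{\emptyset\ne I\subseteq[k]}\frac{(-1)^{k-|I|}|I|^k}{k!}\,F(\mathbf u_I),\qquad\mathbf u_I=\frac1{|I|}\sum_{i\in I}1_{\mathbf y_i},\tag{A.3}$$
where $\mathbf y_1,\dots,\mathbf y_k\sim p$ are independent. The absolute values of the coefficients sum to at most $(2e)^k$.

Here and below we define $\sigma$ on ordered snapshots. Averaging over orderings makes it a function of the histogram. If $L_0=0$, then $k\le C_1k^2/(\theta n)$, and (A.3) proves the theorem with $K_p$ the point mass at $p$. Assume from now on that $L_0\ge1$.

**The perturbation.** Let $L_r=2^rL_0$ for $0\le r\le R$, where $R$ is the first index with $L_R\ge k$. Let $\eta_r,\zeta_r$ be given by Lemma A.2 with $L=L_r$, and put $D_r=\lceil k/L_r\rceil$. Since $L_r<2k$, we have $D_r\le2k/L_r$. Hence
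$$\sum_rD_r\le4k/L_0,\qquad D_R=1.$$

Put $T_r=4^{-r}T_0$ and
$$\rho^*=T_0\delta_0+\sum_{r=0}^RT_r\eta_r,$$
with $T_0$ chosen so that $|\rho^*|=1$. For $C_0$ large, $T_0\in[1/2,1]$ and $\int_{w>0}e^{kw}d\rho^*\le\epsilon/2$. By Lemma A.1(3), $K_p=\mu_{\rho^*,p}$ is an $\epsilon$-perturbation.

**Removing the mass at zero.** We claim that before round $r$, the measure $\Pi(\rho^*)$ is equivalent under $\equiv$ to a combination of measures $\Pi(\rho)$ of the following kind. The absolute values of the coefficients sum to at most $\prod_{j<r}3^{4D_j}$. Each profile has $|\rho|=1$ and has the form
$$\rho=t\delta_0+\sum_{j\ge r}T_j\eta_j+\tau,\qquad0\le t\le T_r,\qquad0\le\tau\le\sum_{j<r}T_j(\eta_j+\zeta_j).$$

This is true for $r=0$. In round $r$, the bound $t\le T_r$ shows that $\rho-t(\delta_0+\eta_r)$ is a profile. We may therefore factor $\Pi(t(\delta_0+\eta_r))$ out of $\Pi(\rho)$ and apply Lemma A.3 to it. In the resulting profiles, $t$ becomes $t_i\le T_{r+1}$, and $\tau$ increases by
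$$(T_r-t+t_i)\eta_r+(t-t_i)\zeta_r\ \le\ T_r(\eta_r+\zeta_r).$$
The total mass is unchanged because $|\zeta_r|=1+|\eta_r|$. This proves the claim.

Since $D_R=1$, no mass remains at zero after round $R$. We obtain
$$\Pi(\rho^*)\equiv\alpha:=\sum_\tau c_\tau\Pi(\tau),\qquad\sum_\tau|c_\tau|\le3^{16k/L_0}.$$
Each $\tau$ has total mass $1$ and no mass at zero, and by Lemma A.2,
$$k^2v(\tau)\le\sum_r4^{-r}\frac{Ck}{L_r}\le\frac{Ck}{L_0},\qquad a(\tau)\le\sum_r4^{-r}\frac{CkL_r}\theta\le\frac{CkL_0}\theta\le\frac n{10}.$$
The last inequality holds for $C_1$ large.

**The reweighting.** Let $Z\ge1$ be the normalizer for $\rho^*$, and define $\omega(\chi)=\alpha(\chi)S^k/Z$. This signed measure is carried by configurations with $d=0$ and $S>0$. By (A.1) and homogenization, every polynomial $P$ of degree at most $k$ satisfies
$$\mathbb E_{K_p}P=\sum_\chi\omega(\chi)F_\chi(p),\qquad F_\chi(p):=\mathbb E\,P\big(\mathbf V(\chi,p)/S\big).\tag{A.4}$$
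Lemma A.1(2), with $z=1$ and with $z=2$, gives
$$\|\omega\|\le M_0:=e^{Ck/L_0},\qquad\sum_{\chi:\,A>n}|\omega(\chi)|\le M_0\,2^{-n}e^{n/10}\le M_0(2e)^{-k}.$$
The last step uses $n\ge4k$, which follows from $L_0\ge1$.

Given labels $y_1,\dots,y_n$, we build $\sigma$ as follows.

- For each $\chi$ with $A\le n$, list its weights in a fixed order and put mass $\omega(\chi)$ on the distribution $S^{-1}\sum_iw_i1_{y_i}$.
- For each $\chi$ with $A>n$, note that $F_\chi$ is a polynomial of degree at most $k$ in $p$. This is because each term in the expansion of $P(\mathbf V/S)$ involves at most $k$ of the independent labels. So (A.3) applies to $F_\chi$. For each $I$, add to $\sigma$ the law of $\mathbf V(\chi,u_I)/S$, multiplied by $\omega(\chi)$ and by the coefficient of $I$ in (A.3).

The construction does not depend on $P$ and uses only observed labels. Each $\chi$ contributes $\omega(\chi)F_\chi(p)$ to $\mathbb E\int P\,d\sigma$, so (A.4) gives the required identity. Finally, $\|\sigma\|\le2M_0$ and $k/L_0\le1+Ck^2/(\epsilon n)$. ∎

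### A.4 Proof of Proposition 3.3

Put $D=\lfloor k/4\rfloor$ and $b=\lfloor D^2/(16\epsilon^2n)\rfloor\le k/256$. It suffices to show $M\ge e^{2\epsilon b}/5$, because $2\epsilon b\ge ck^2/(\epsilon n)-1$. Taking $P=1$ shows $M\ge1$, so assume $b\ge1$.

Let $x_0=b/(16n)$. With $\mathsf T_D$ the Chebyshev polynomial of degree $D$, define
$$u(x)=\mathsf T_D\Big(\frac{1+x_0-2x}{1-x_0}\Big)^2\Big/\ \mathsf T_D\Big(\frac{1+x_0}{1-x_0}\Big)^2.$$
Then $u(0)=1$ and $0\le u\le1$ on $[0,1]$. On $[x_0,1]$ we have $u\le4e^{-4D\sqrt{x_0}}\le4e^{-4\epsilon b}$. Consider
$$P(q)=\mathbb E_{\mathbf y_1,\dots,\mathbf y_b\sim q}\ u\big(q(\{\mathbf y_1,\dots,\mathbf y_b\})\big),$$
which is a polynomial of degree at most $b+2D\le k$.

Suppose $q$ uses at most $n$ labels. While the labels seen so far have mass below $1/4$, the next draw is, with probability at least $1/2$, a new label of mass at least $1/(4n)$. By Hoeffding's inequality, the $b$ draws cover mass at least $x_0$ except with probability $e^{-b/8}$. Since $\epsilon\le1/32$, we get $0\le P(q)\le5e^{-4\epsilon b}$. The two properties in Theorem 3.2 then imply
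$$\mathbb E_{K_p}P\le5Me^{-4\epsilon b}.$$

Now let $p$ be uniform on $\ell$ labels, and let $\mathbf q=(1-\gamma)p+\gamma\mathbf q'$ have law $K_p$. With conditional probability $(1-\gamma)^b$, all $b$ draws come from the component $p$. In that case the expected $\mathbf q$-mass that they cover is at most $b/\ell$. The polynomial $u$ does not depend on $\ell$, so Jensen's inequality gives
$$\mathbb E_{K_p}P\ge(1-o(1))(1-\epsilon)^b\ge(1-o(1))e^{-2\epsilon b}\qquad(\ell\to\infty).$$
Comparing the two bounds completes the proof. ∎

## B Proofs from Section 4: Uncertainty decompositions

*Proof of Lemma 4.2.* Use Appendix A with $k=n$ and $\theta=\epsilon/C_0$. Take $\eta,\zeta$ from Lemma A.2, and set
$$\rho=\frac{\delta_0+\eta}{|\zeta|},\qquad\rho'=\frac\zeta{|\zeta|}.$$
Both have mass $1$. Let $p$ attain $\beta_G(m)$, and put $\mu=\mu_{\rho,p}$ and $\mu'=\mu_{\rho',p}$.

**The gap in uncertainty.** Lemma A.1(3) and (3.1) give $\mathrm{AU}_G(\mu)\ge G(p)-\epsilon$.

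Under the tilted law for $\rho'$, we have $d=0$ and $\mathbb EA\le a(\rho')\le m/2$. So $A\le m$ with probability at least $1/2$. For such a configuration, pad the normalized weights with zeros to length $m$. Their $m$ cyclic shifts average to the uniform weights, and each shift gives a random distribution with the same law as $\mathbf V/S$. By concavity,
$$\mathbb E[G(\mathbf V/S)\mid\chi]\le\mathbb E\,G(\hat{\mathbf p}_m)=G(p)-\beta_G(m).$$
For every other configuration, Jensen's inequality bounds the conditional mean by $G(p)$. Hence $\mathrm{AU}_G(\mu')\le G(p)-\beta_G(m)/2$.

**The snapshot laws.** An ordered $n$-snapshot from $\mu$ has law $\mathbb E_{\Pi(\rho)}[\mathbf V^{\otimes n}]/Z$. By Lemma A.1(1) and the moment–cumulant formula, it can be generated in two steps. First draw a partition of $[n]$ with probability proportional to $\prod_B\kappa_{|B|}$, where $B$ ranges over its blocks. Then give each block an independent label from $p$. The same description holds for $\mu'$.

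The two sequences $\kappa_r$ agree for $r\le L+1$. So the two partition laws agree conditionally on having no block larger than $L+1$. This proves equality when $L\ge n$. In general, the total variation distance is at most the larger of the two probabilities of such a block.

For either profile, let $Z_j$ be the total weight of the partitions of $[j]$. It is nondecreasing in $j$ because $\kappa_1=1$. Also $\kappa_r\le(L/(10n))^{r-1}$. The probability of a block larger than $L+1$ is therefore at most
$$\sum_{r=L+2}^n\binom nr\kappa_r\frac{Z_{n-r}}{Z_n}\le n\sum_{j>L}\frac{(L/10)^j}{j!}\le n\sum_{j>L}\Big(\frac e{10}\Big)^j\le ne^{-L}.\qquad∎$$

## C Proofs from Section 5: Symmetric entropy functions

### C.1 Proof of Lemma 5.1

We use the classical fact that if $\mathrm{top}_i(r')\ge\mathrm{top}_i(q)$ for all $i$, then $q$ is a convex combination of permutations of $r'$ [MOA11]. In that case $G(q)\ge G(r')$.

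Suppose that $\mathrm{top}_i(r)\ge\mathrm{top}_i(q)-\delta$ for all $i$. Move mass $\min\{\delta,1-\mathrm{top}_1(r)\}$ from the least likely labels of $r$ to its most likely label. The result $r'$ has
$$\mathrm{top}_i(r')=\min\{1,\mathrm{top}_i(r)+\delta\}\ge\mathrm{top}_i(q).$$
Therefore $G(q)\ge G(r')\ge G(r)-\delta$.

For the first inequality of the lemma, take $r=p$ and $\delta=d_\ell(p,q)$, and then exchange $p$ and $q$.

For the second, let $r$ be the expectation of the decreasing rearrangement of $\hat{\mathbf p}_m$. By convexity of $\mathrm{top}_i$,
$$\mathrm{top}_i(r)=\mathbb E\,\mathrm{top}_i(\hat{\mathbf p}_m)\ge\mathrm{top}_i(p),$$
and $\mathrm{top}_i(r)=1$ for $i\ge m$. So we may take $\delta=d_m(p,q)$. Concavity and symmetry give $G(r)\ge\mathbb E\,G(\hat{\mathbf p}_m)\ge G(p)-\beta_G(m)$. Exchanging $p$ and $q$ finishes the proof. ∎

### C.2 Proof of Lemma 5.2

Put $g_t(w)=(1-t/w)_+$ for $w>0$, and $g_t(0)=0$. Then
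$$\mathrm{top}_i(p)=\min_{t\ge0}\Big(it+\sum_y(p_y-t)_+\Big)=\min_{t\ge0}\Big(it+\mathbb E_{\mathbf y\sim p}\,g_t(p_{\mathbf y})\Big).\tag{C.1}$$
For $i\le m$, restricting to $t\ge t_0:=\epsilon/m$ increases the minimum by at most $\epsilon$.

**A noisy reading of one probability.** For each $D\ge1$, Jackson's kernel is an even probability density $J$ on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $D$ and satisfies $\int|\xi|J(\xi)\,d\xi\le C/D$ [DL93, Chapter 7].

Given $w=\sin^2(\vartheta/2)$, draw $\xi\sim J$ and set $w'=\sin^2((\vartheta+\xi)/2)$. Round $\max\{w',t_0\}$ down to the grid $\{t_0(1+\epsilon)^j:j\ge0\}\cap[0,1]$, and call the result $\tilde w$. The grid has at most $C\epsilon^{-1}\log(2m/\epsilon)$ points.

As a function of $\vartheta$, the probability of each value of $\tilde w$ is the convolution of $J$ with an even function. It is therefore an even trigonometric polynomial of degree at most $D$, and hence a polynomial of degree at most $D$ in $w$.

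For $t\ge t_0$, the function $g_t$ vanishes on $[0,t_0]$, is $(2/\sqrt{t_0})$-Lipschitz in $\sqrt w$, and is $1$-Lipschitz in $\log w$. Also $|\sqrt{w'}-\sqrt w|\le|\xi|/2$. With $D=\lceil C\sqrt m/\epsilon^{3/2}\rceil$, we get
$$\mathbb E\sup_{t\ge t_0}|g_t(\tilde w)-g_t(w)|\le\frac{\mathbb E|\xi|}{\sqrt{t_0}}+\epsilon\le2\epsilon.\tag{C.2}$$

**Combining the readings.** Draw $b=\lceil\epsilon^{-2}\rceil$ independent labels $\mathbf y_j\sim p$, and take an independent reading $\mathbf z_j$ of each $p_{\mathbf y_j}$. Let $\mathcal Z$ be the set of $b$-tuples of grid points, and let $Q_z(p)$ be the probability of the tuple $z$. These polynomials are nonnegative on the simplex, sum to $1$ there, and have degree at most $b(D+1)\le C\sqrt m/\epsilon^{7/2}$. The set $\mathcal Z$ has the claimed size.

Define
$$U_i(z)=\min_{t\ge t_0}\Big(it+\frac1b\sum_jg_t(z_j)\Big).$$
Each $g_t$ is nondecreasing with values in $[0,1]$. So, uniformly in $t$, the average of the $g_t(p_{\mathbf y_j})$ differs from its mean by at most the Kolmogorov distance between the empirical and true laws of $p_{\mathbf y}$. That distance exceeds $x$ with probability at most $2e^{-2bx^2}$ [Mas90], so its mean is at most $2\epsilon$. Together with (C.1) and (C.2), this gives
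$$\mathbb E\max_{i\le m}|U_i(\mathbf z)-\mathrm{top}_i(p)|\le5\epsilon.$$

Choose $p_z\in\Delta\mathcal Y$ to minimize $\max_{i\le m}|U_i(z)-\mathrm{top}_i(p_z)|$. The triangle inequality gives $\sum_zQ_z(p)\,d_m(p,p_z)\le10\epsilon$. Replacing $\epsilon$ by $\epsilon/10$ proves the lemma. ∎
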